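# Removing Spurious Equilibria in Mean-Field Inverse Reinforcement Learning Is Undecidable Beyond a Sharp Minorisation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how tightly a reward inferred from expert behaviour can confine the equilibria of a finite, stationary mean-field game with average reward. The maximum entropy method of Alkır, Saldı, Anahtarcı and Karıksız (2026) recovers one equilibrium at the expert's mean-field term, but does not exclude others. We determine how far this guarantee can be improved. Suppose that each agent meets $d$ others per step and that the transition kernel has a minorant of mass $1-\kappa$. Let $\rho$ be the largest root in $[0,1]$ of $\rho=\kappa(1-(1-\rho)^{d+1})$, so that $\rho=\max\{0,2-1/\kappa\}$ for pairwise interactions. An explicit polynomial reward of degree $2d+1$, built from the maximum entropy policy, keeps every equilibrium within total variation distance $\rho$ of the expert. For any $\delta<\rho$, no algorithm can distinguish games in which some reward makes the expert's equilibrium unique from games in which every continuous reward has an equilibrium farther away than $\delta$. This holds with two actions, with or without entropy regularisation. Consequently, even when the true reward lies in a Gaussian reproducing kernel Hilbert space and has a unique equilibrium, no computable function bounds the degree, or the norm per unit of margin, needed to reach distance $\delta$.

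## 1 Introduction

A stationary mean-field game (MFG) describes a large population through one representative agent, who optimises against a fixed distribution of states (Huang et al., 2006; Lasry and Lions, 2007). At an equilibrium, the agent's policy is optimal against this distribution and also reproduces it. When transitions depend on the population, the second requirement is a non-linear equation, and one policy may support several distributions.

Inverse reinforcement learning (IRL) infers a reward from an observed equilibrium. Such a reward is useful for prediction only if solving the game again leads back to the observed behaviour, and this is how Chen et al. (2022, 2023) assess learned rewards. The available guarantees are weaker. Alkır et al. (2026) develop maximum causal entropy IRL under the average-reward criterion, for linear rewards and, under a minorisation condition, for rewards in a reproducing kernel Hilbert space (RKHS). They prove that the recovered policy and the expert's mean-field term form an equilibrium. More recently, Liao et al. (2026) characterise all linear rewards under which an observed pair is an equilibrium of a discounted, entropy-regularised game. Both analyses evaluate the game only at the expert's mean-field term, so neither locates the remaining equilibria.

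Uniqueness has been studied from two other directions. In reward design, Wu et al. (2024) characterise the policies that can be installed as the unique equilibrium of a zero-sum Markov game, while Corecco et al. (2025) optimise incentives in MFGs and set multiplicity aside. For a fixed policy, uniqueness of the invariant distribution of a non-linear Markov chain follows from contraction conditions (Butkovsky, 2014) or from the extinction of an associated branching process (Aldous and Bandyopadhyay, 2005; Mach et al., 2020). Our upper bound for policies uses the coupling argument of this literature.

The closest technical precedent comes from computational topology. Čadek et al. (2014) proved that extendability of maps into the two-sphere is undecidable. Franek and Krčál (2015) deduced that it is undecidable whether a system of three equations keeps a solution under all bounded continuous perturbations. We use their theorem as a black box and realise it inside an MFG. The main difficulty is that a reward may depend arbitrarily on the state, the action and the whole population, while the agents' responses must perturb the stationarity equation in only three directions. This must be arranged even when meetings are pairwise and almost half of the agents forget their state at each step. To our knowledge, no undecidability result was previously known for this inverse problem.

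### 1.1 Contributions

We measure a reward by its *radius*, the largest distance between one of its equilibrium mean-field terms and that of the expert.

(i) **An attainable radius.** Every stationary mean-field term of the maximum entropy policy lies within distance $\rho$ of the expert's. An explicit reward of degree $2d+1$ has exactly these terms as its equilibrium mean-field terms. For $\kappa\le 1/(d+1)$ the radius is zero.

(ii) **Undecidability of every smaller radius.** For $\kappa>1/(d+1)$ and $\delta<\rho$, it is undecidable whether the best radius is zero or every reward has radius greater than $\delta$. The same holds for policies that observe the population.

(iii) **Lower bounds for both reward classes.** On games whose true reward has a unique equilibrium, reaching radius $\delta<\rho$ requires polynomial features of degree beyond every computable bound. Reaching it with unit margin requires an RKHS norm beyond every computable bound.

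### 1.2 Organisation

Section 2 introduces the model and the topological theorem we use. Section 3 attains radius $\rho$ with linear rewards. Section 4 proves the undecidability theorem and the lower bounds. Section 5 gives a two-state illustration, and Section 6 concludes. Three auxiliary proofs are placed in the appendices.

## 2 Preliminaries

### 2.1 Mean-Field Games

Let $\mathcal X$ and $\mathcal A$ be finite state and action spaces, and let $\Pi$ be the set of stationary policies. For measures, $\|\cdot\|$ denotes the total variation norm, which is half the $\ell_1$ norm. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$, $|\cdot|_\infty$ for the $\ell_1$ and maximum norms.

**Assumption 1 (Order and minorisation).** There are an integer $d\ge1$, a number $\kappa\in(0,1)$ and a measure $\xi$ of mass $1-\kappa$ such that
$$p(\cdot\mid x,a,\mu)=\sum_{x_1,\dots,x_d}\mu(x_1)\cdots\mu(x_d)\,p(\cdot\mid x,a,x_1,\dots,x_d),$$
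where each $p(\cdot\mid x,a,x_1,\dots,x_d)$ is a probability measure that dominates $\xi$.

Thus an agent meets $d$ independent *partners* drawn from $\mu$. For $d=1$, this is exactly the minorisation condition of Alkır et al. (2026) for kernels that are affine in $\mu$. For every $d$, it implies their minorisation and ergodicity conditions.

Let $P_{\pi,\mu}$ be the transition matrix of $\pi$ when $\mu$ is held fixed. Minorisation gives
$$\|mP_{\pi,\mu}-m'P_{\pi,\mu}\|\le\kappa\|m-m'\|,\qquad m,m'\in\mathcal P(\mathcal X).\tag{1}$$
Hence $P_{\pi,\mu}$ has a unique invariant law $m_{\pi,\mu}$, which is continuous in $(\pi,\mu)$. The occupation measure is $\nu_{\pi,\mu}(x,a)=m_{\pi,\mu}(x)\pi(a\mid x)$. For fixed $\mu$, these measures form the polytope of laws $\nu$ whose state marginal equals $\sum_{x,a}\nu(x,a)p(\cdot\mid x,a,\mu)$.

A *reward* is a function $r(x,a,\mu)$ that is continuous in $\mu$. For $\alpha\in\{0,1\}$, the average reward is
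$$\mathcal J_r(\pi,\mu)=\sum_{x,a}\nu_{\pi,\mu}(x,a)\big[r(x,a,\mu)-\alpha\log\pi(a\mid x)\big].$$
The case $\alpha=0$ is the equilibrium criterion of Alkır et al., and $\alpha=1$ is the criterion optimised by their soft Bellman policies. We write $\Lambda(\pi)=\{\mu:\mu P_{\pi,\mu}=\mu\}$.

**Definition 2.** A pair $(\pi,\mu)$ is a *mean-field equilibrium* (MFE) of $r$ if $\mu\in\Lambda(\pi)$ and $\pi$ maximises $\mathcal J_r(\cdot,\mu)$.

### 2.2 Inverse Reinforcement Learning and the Recovery Radius

An *instance* $\mathcal I$ consists of a transition table and an expert pair $(\pi_E,\mu_E)$ with $\mu_E\in\Lambda(\pi_E)$. If all entries are rational, $|\mathcal I|$ denotes the length of its description. Our lower bounds give the learner the entire instance, so they involve no statistical error.

The maximum causal entropy problem $(\mathrm{OPT})$ maximises $\sum_x\mu_E(x)H(\pi(\cdot\mid x))$, where $H$ is Shannon entropy. Its constraints are that $\mu_E\in\Lambda(\pi)$ and that a given feature map has the same mean under $\mu_E(x)\pi(a\mid x)$ as under the expert. Both constraints are linear in $\pi$.

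We also consider *feedback policies*, which are continuous maps $\mu\mapsto\pi[\mu]\in\Pi$. A term $\mu$ is *stationary* for such a policy if $\mu\in\Lambda(\pi[\mu])$. Ordinary policies are the constant maps.

**Definition 3.** The *radius* $\operatorname{rad}(r)$ of a reward is the supremum of $\|\mu-\mu_E\|$ over its equilibria $(\pi,\mu)$. The radius of a policy or feedback policy is the same supremum over its stationary terms.

The critical radius is determined by
$$F(t)=t-\kappa\big(1-(1-t)^{d+1}\big),\qquad \rho=\max\{t\in[0,1]:F(t)=0\}.$$
The function $F$ is strictly convex on $[0,1]$, with $F(0)=0$, $F(1)=1-\kappa$ and $F'(0)=1-(d+1)\kappa$. Therefore $F\le0$ on $[0,\rho]$, and $F$ is positive and strictly increasing on $(\rho,1]$. Moreover, $\rho>0$ exactly when $\kappa>1/(d+1)$.

We use two reward classes. A reward is *polynomial of degree $D$* if each $r(x,a,\cdot)$ is a polynomial of degree at most $D$. For fixed $D$, this is a finite-dimensional linear reward model. The space $\mathcal H_k$ is the RKHS of the Gaussian kernel of a fixed bandwidth $\sigma$ on the vectors $(e_x,e_a,\mu)$. Expanding $e^{\langle\mu,\mu'\rangle/\sigma^2}$ in a power series shows that
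$$e^{-|\mu|^2/2\sigma^2}\,r\in\mathcal H_k\quad\text{for every polynomial reward }r.\tag{2}$$
By the reproducing property, each $r\in\mathcal H_k$ is Lipschitz in $\mu$ with constant $\|r\|_{\mathcal H_k}/\sigma$.

### 2.3 Robust Zeros

We identify a simplicial complex on the vertices $1,\dots,M$ with the set
$$K=\Big\{u\in\mathbb R^M_{\ge0}:\sum_iu_i=1,\ \operatorname{supp}u\text{ is a face}\Big\}.$$
Let $h:\mathbb R^M\to\mathbb R^3$ be linear with rational coefficients, and put $W=[-1,1]^3$. We call $(K,h)$ *avoidable* if there is a continuous map $w:K\to W$ such that $h+w$ has no zero on $K$.

**Theorem 4 (Franek and Krčál, 2015).** *No algorithm decides whether a given pair $(K,h)$ is avoidable.*

This is the undecidability of robust satisfiability, from Theorem 1.3 of their arXiv version, with three equations and the maximum norm. The following reformulation accommodates set-valued best responses. It is proved in Appendix A.

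**Lemma 5 (Avoidability criteria).** *The following are equivalent.*

(i) *The pair $(K,h)$ is avoidable.*

(ii) *There is a correspondence $\Gamma$ from $K$ to $W$, with closed graph and non-empty convex values, such that $-h(u)\notin\Gamma(u)$ for all $u\in K$.*

(iii) *There is a polynomial map $n^0:\mathbb R^M\to\mathbb R^3$ with $\langle n^0(u),h(u)\rangle+|n^0(u)|_1>3$ for all $u\in K$.*

## 3 Finite-Dimensional Linear Reward Model

We first locate the stationary terms of a policy that preserves $\mu_E$ exactly or approximately.

**Theorem 6 (Radius of the recovered policy).** *Under Assumption 1, every $\pi\in\Pi$ and $\mu\in\Lambda(\pi)$ satisfy*
$$F(\|\mu-\mu_E\|)\le\|\mu_EP_{\pi,\mu_E}-\mu_E\|.$$
*In particular, every policy that is feasible for $(\mathrm{OPT})$ has radius at most $\rho$.*

*Proof.* Put $t=\|\mu-\mu_E\|$. Coupling the coordinates independently gives $\|\mu^{\otimes(d+1)}-\mu_E^{\otimes(d+1)}\|\le1-(1-t)^{d+1}$. The measure $\mu P_{\pi,\mu}-\xi$ is the image of $\mu^{\otimes(d+1)}$ under a non-negative kernel that does not depend on $\mu$ and whose rows have mass $\kappa$. Hence
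$$\|\mu-\mu_EP_{\pi,\mu_E}\|=\|\mu P_{\pi,\mu}-\mu_EP_{\pi,\mu_E}\|\le\kappa\big(1-(1-t)^{d+1}\big).$$
The triangle inequality completes the proof. ∎

**Remark 7 (Gradient iterates).** Alkır et al. show that the first block of the gradient of their score $\mathcal V(\vartheta)$ is $\mu_E-m_{\pi_\vartheta,\mu_E}$. By (1), the right-hand side in Theorem 6 is at most $2\|\mu_E-m_{\pi,\mu_E}\|$. Thus $F(\operatorname{rad}(\pi_\vartheta))\le\sqrt{|\mathcal X|}\,\|\nabla\mathcal V(\vartheta)\|_{\mathbb R^{\mathcal X}\times\mathcal H_k}$. Along their gradient ascent, the upper limit of the radius is therefore at most $\rho$.

We next transfer the bound from policies to rewards. For $\alpha=0$, put $\Delta(\mu)=\mu P_{\pi,\mu}-\mu$ and
$$r_\pi(x,a,\mu)=\big\langle\Delta(\mu),\,p(\cdot\mid x,a,\mu)-P_{\pi,\mu}(x,\cdot)\big\rangle-\mathbf 1\{\pi(a\mid x)=0\}.$$
This is a polynomial reward of degree $2d+1$. For $\alpha=1$ and strictly positive $\pi$, put $r_\pi=\log\pi$.

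**Theorem 8 (Radius of the recovered reward).** *Under Assumption 1, the equilibrium mean-field terms of $r_\pi$ are exactly the elements of $\Lambda(\pi)$. If $\alpha=0$ and $\pi^\star$ solves $(\mathrm{OPT})$, then $\operatorname{rad}(r_{\pi^\star})\le\rho$ and the expert pair is an MFE of $r_{\pi^\star}$.*

*Proof.* Let $\alpha=0$ and write $\mathcal J=\mathcal J_{r_\pi}$. The policy $\pi$ has expected reward zero in every state, so $\mathcal J(\pi,\mu)=0$ for all $\mu$. If $(\pi',\mu)$ is an MFE, then $\mu P_{\pi',\mu}=\mu$, and
$$0\le\mathcal J(\pi',\mu)\le\langle\Delta(\mu),\mu-\mu P_{\pi,\mu}\rangle=-|\Delta(\mu)|^2.$$
Hence $\mu\in\Lambda(\pi)$. Conversely, if $\mu\in\Lambda(\pi)$, then $r_\pi(\cdot,\cdot,\mu)\le0$, so $\pi$ is optimal.

For $\alpha=1$, we have $\mathcal J(\pi',\mu)=-\sum_xm_{\pi',\mu}(x)\,\mathrm{KL}(\pi'(\cdot\mid x)\,\|\,\pi(\cdot\mid x))$. Thus $\pi'$ is optimal exactly when it agrees with $\pi$ on the support of $m_{\pi',\mu}$, which gives the same conclusion.

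The radius bound now follows from Theorem 6. Finally, $\mu_E(x)\pi_E(a\mid x)>0$ implies $\pi^\star(a\mid x)>0$. Otherwise, moving from $\pi^\star$ towards $\pi_E$ would increase the entropy with infinite initial slope. So $\pi_E$ also earns the optimal value zero under $r_{\pi^\star}$ at $\mu_E$. ∎

For pairwise interactions with $\kappa\le1/2$, cubic features therefore suffice to make $\mu_E$ the only equilibrium mean-field term.

## 4 Reproducing Kernel Hilbert Space Reward Model

We now ask whether a richer class of rewards allows a smaller radius to be found whenever one exists. Throughout this section, we fix $d\ge1$, $\alpha\in\{0,1\}$, and rational numbers $\kappa\in(1/(d+1),1)$ and $\delta\in(0,\rho)$.

**Theorem 9 (Undecidability below the critical radius).** *There is an algorithm that converts each pair $(K,h)$ into a rational instance with two actions satisfying Assumption 1. The term $\mu_E$ has full support, the expert pair is an MFE of some reward in $\mathcal H_k$, and the following hold.*

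(i) *If $(K,h)$ is avoidable, the expert pair is the only MFE of some polynomial reward, and of some reward in $\mathcal H_k$. Moreover, some feedback policy with $\pi[\mu_E]=\pi_E$ has radius zero.*

(ii) *Otherwise, every reward and every feedback policy has radius greater than $\delta$.*

*Consequently, no algorithm distinguishes the instances in (i) from those in (ii).*

We first encode $(K,h)$ in the zeros of a controlled polynomial vector field. We then build a kernel whose stationary terms correspond to these zeros, and finally analyse the best responses.

### 4.1 Polynomial Reformulation

Put $N=M+4$ and $\Omega=[-1,1]^N$. Write $v=(t,y,s)\in\mathbb R\times\mathbb R^3\times\mathbb R^M$, and set $u_i=4s_i^2$. Let $\iota w=(0,w,0)$ for $w\in\mathbb R^3$. Choose a rational $t_0\in(0,1)$ with $t_0\rho>\delta$, and define
$$v_E=(t_0,0,0),\qquad w_E=\begin{cases}(1,1,1),&\alpha=0,\\(0,0,0),&\alpha=1.\end{cases}$$
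With $I$ ranging over the non-empty vertex sets that are not faces, let
$$q(v)=(t+t_0)^2+|y|^2+\Big(1-\sum_iu_i\Big)^2+\sum_I\prod_{i\in I}u_i,$$
$$B(v)=C\,q(v)\,(v_E-v)+\iota\Big[h(u)-\Big(1-\sum_iu_i\Big)w_E\Big].$$

**Lemma 10 (Zeros of the vector field).** *One can compute a rational $C>0$ such that $v_iB_i(v)\le-4$ whenever $v\in\Omega$ and $|v_i|=1$. A pair $(v,w)\in\Omega\times W$ satisfies*
$$B(v)+\iota w=0\tag{3}$$
*if and only if it is of one of the following types:*

- (S) $t=-t_0$, $y=0$, $u\in K$ *and* $w=-h(u)$;
- (E) $t=t_0$, $s=0$ *and* $w=w_E+Cq(v)y$.

Type (S) will produce the spurious equilibria. Type (E) contains the expert's zero $(v_E,w_E)$. Since $q>0$ on type (E), this is the only zero of that type with $w=w_E$.

The next lemma lets an agent evaluate the field from finitely many random signs. It is a form of the Bernoulli factory construction (Keane and O'Brien, 1994).

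**Lemma 11 (Sampling table).** *One can compute a rational $\eta\in(0,1/4]$, indices $i_1,\dots,i_L\in\{1,\dots,N\}$ and a table $T:\{\pm1\}^L\to\mathbb Q^N$ with $\max_z|T(z)|_\infty<1-3\eta$, such that*
$$\sum_z\mathsf Z_v^L(z)\,T(z)=v+\eta B(v)\quad\text{for all }v\in\Omega,\qquad\text{where }\ \mathsf Z_v^l(z)=\prod_{k=1}^l\frac{1+z_kv_{i_k}}2.$$

Both lemmas are proved in Appendix B.

### 4.2 The Transition Kernel

Agents will collect the signs one meeting at a time, as in population protocols (Bournez et al., 2012). To survive the frequent resets, a partial computation is copied to idle agents. Since $\rho>0$, copying can replace almost everything that the resets destroy.

For a rational $\gamma\in(\rho,1)$, which will be the mass of active agents, put
$$\beta=F(\gamma)\in(0,1-\kappa),\qquad\lambda=\kappa\,\mathbb P\big(\mathrm{Bin}(d+1,\gamma)\ge2\big),\qquad\theta=\frac\lambda{\lambda+\beta},\qquad\Theta=\theta^{L+1}.$$
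As $\gamma\downarrow\rho$, we have $\beta\to0$, while $\lambda$ has a positive limit. Hence $\Theta\to1$. A search over the rationals therefore finds $\gamma$ with $\Theta-3\eta>\max_z|T(z)|_\infty$. Fix this value and set
$$\varepsilon=3\eta/\Theta\in(0,1),\qquad\tau(z)=T(z)/(\Theta-3\eta)\in\Omega.$$
For $v\in\Omega$, let $\mathsf U_v$ be the product law on $\{\pm1\}^N$ with mean $v$. In particular, $\mathsf U_0$ is uniform.

The action space is $\mathcal A=\{-1,+1\}$. A state is a pair $(c,j)$ of a *content* $c$ and a *channel* $j\in\{1,2,3\}$. A content is either the *idle* symbol $\dagger$ or an *active* pair $(b,z)$. Here $b\in\{\pm1\}^N$ is a *word*, and $z\in\{\pm1\}^l$ is a *record* of length $l\in\{0,\dots,L\}$. The *stage* of the content is $\dagger$ or $l$, respectively.

Consider an agent in state $(c,j)$ who plays $a$. Its next channel is uniform and independent of everything else. Its next content is $\dagger$ with probability $1-\kappa-\beta$, and is $(b,\emptyset)$ with $b\sim\mathsf U_0$ with probability $\beta$. With the remaining probability $\kappa$, it lists its own content followed by those of its $d$ partners, deletes the idle entries, and applies the following rules.

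1. If no entry remains, the next content is $\dagger$.
2. If exactly one entry remains, that entry is the next content.
3. Otherwise, let $(b,z)$ and $(b',z')$ be the first two entries, and let $l$ be the length of $z$.
   - (a) If $l<L$, the next content is $(b,z)$ with the sign $b'_{i_{l+1}}$ appended to $z$.
   - (b) If $l=L$, the next content is $(b^+,\emptyset)$. The word $b^+$ is drawn from $\mathsf U_{\tau(z)}$ with probability $1-\varepsilon$, and from $\mathsf U_{a\,\iota e_j}$ with probability $\varepsilon$.

This table is rational. It satisfies Assumption 1, with $\xi$ given by the two reset events.

The action matters only in the second alternative of rule 3(b). Let $\phi(c,\mu)$ be the probability that this alternative is used. We have $\mathsf U_{a\,\iota e_j}=\mathsf U_0+a\chi_j$, where $\chi_j(b)=2^{-N}\langle b,\iota e_j\rangle$. We identify a measure on words with the measure on states that has an empty record and a uniform channel. Then
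$$p(\cdot\mid(c,j),a,\mu)=\bar P_\mu\big((c,j),\cdot\big)+a\,\phi(c,\mu)\,\chi_j,\tag{4}$$
where $\bar P_\mu$ is the transition matrix of the uniform policy. Both $\phi(c,\mu)$ and the law of the next stage depend only on the stage of $c$ and on the law of the stage under $\mu$.

### 4.3 Stationary Mean-Field Terms

Put $c_0=(1-\theta)/(1-\Theta)$. Call a law on $\mathcal X$ *regular* if its channel is uniform and independent of its content, stage $\dagger$ has mass $1-\gamma$, and stage $l$ has mass $\gamma c_0\theta^l$.

The function $\phi(c,\mu)$ is the same for all regular $\mu$, and we write it as $\phi(c)$. Its mean under any regular law is $\bar\phi=\lambda\varepsilon c_0\theta^L>0$. Define a linear map $\omega$ on state–action measures by
$$\omega_j(\nu)=\frac3{\bar\phi}\sum_{c,a}a\,\phi(c)\,\nu\big((c,j),a\big),\qquad j=1,2,3.$$
If the state marginal of $\nu$ is regular, then $\omega_j(\nu)$ is a weighted average of the mean actions at the states of channel $j$ that have positive mass. In particular, $\omega(\nu)\in W$.

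For $(v,w)\in\Omega\times W$, define a probability law on words by
$$g_{v,w}=(1-\Theta)\mathsf U_0+\Theta(1-\varepsilon)\sum_z\mathsf Z_v^L(z)\,\mathsf U_{\tau(z)}+\Theta\varepsilon\Big(\mathsf U_0+\frac13\sum_jw_j\chi_j\Big).$$
We have $\Theta(1-\varepsilon)\tau=T$, $\Theta\varepsilon=3\eta$ and $\sum_bb\,\chi_j(b)=\iota e_j$. Lemma 11 therefore gives
$$\sum_bb\,g_{v,w}(b)=v+\eta\big(B(v)+\iota w\big).\tag{5}$$
Let $\mu_{v,w}$ be the regular law under which a content $(b,z)$ of stage $l$ has mass $\gamma c_0\theta^lg_{v,w}(b)\mathsf Z_v^l(z)$. Let $\pi^w$ be the policy whose mean action is $w_j$ throughout channel $j$. Finally, define the linear map
$$\mathsf v(\mu)=\gamma^{-1}\sum_{b,z,j}b\,\mu\big((b,z),j\big).$$

The next proposition shows that a policy influences stationarity only through the three numbers $\omega_j$.

**Proposition 12 (Stationary terms).**

(i) *If $\mu\in\Lambda(\pi)$, then $\mu=\mu_{v,w}$, where $v=\mathsf v(\mu)$ and $w=\omega(\nu_{\pi,\mu})$ form a solution of (3) in $\Omega\times W$.*

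(ii) *If $(v,w)\in\Omega\times W$ solves (3), then $\mu_{v,w}\in\Lambda(\pi^w)$ and $\mathsf v(\mu_{v,w})=v$.*

(iii) *If $\mu$ is regular, then so is $m_{\pi,\mu}$, for every $\pi$.*

(iv) *If $(v,w)\in\Omega\times W$ solves (3), $\mu=\mu_{v,w}$ and $\omega(\nu_{\pi,\mu})=w$, then $\mu\in\Lambda(\pi)$.*

*Proof.* (i) After one step, the channel is uniform and independent of the content, so the same is true under $\mu$. The active mass $\gamma'$ satisfies $\gamma'=\beta+\kappa(1-(1-\gamma')^{d+1})$. That is, $F(\gamma')=F(\gamma)>0$, and hence $\gamma'=\gamma$.

Let $f$ be the conditional law of an active content, and let $f_l$ be its restriction to stage $l$. The mean word under $f$ is $v=\mathsf v(\mu)\in\Omega$. The agent and its partners are independent with law $\mu$. Given which of them are active, the active contents are therefore independent with law $f$.

Rule 3 is used with probability $\lambda$, and rule 2 with probability $\gamma-\beta-\lambda$. If $f'$ denotes the law of the outcome of rule 3, stationarity becomes
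$$\gamma f=\beta\mathsf U_0+(\gamma-\beta-\lambda)f+\lambda f',$$
or equivalently $f=(1-\theta)\mathsf U_0+\theta f'$. At stages $1,\dots,L$, rule 3(a) turns this equation into
$$f_l(b,z)=\theta^lf_0(b)\,\mathsf Z_v^l(z).\tag{6}$$
Summing (6) over all contents shows that $f_0$ has mass $c_0$. Thus $\mu$ is regular. Moreover, $f_0/c_0$ is the law of the word under $f$, so it has mean $v$.

At stage $0$, rule 3(b), together with (4) and (6), gives
$$f_0=(1-\theta)\mathsf U_0+c_0\Theta\Big[(1-\varepsilon)\sum_z\mathsf Z_v^L(z)\mathsf U_{\tau(z)}+\varepsilon\mathsf U_0\Big]+\frac{\theta\bar\phi}{3\lambda}\sum_jw_j\chi_j.\tag{7}$$
Since $\theta\bar\phi/\lambda=c_0\Theta\varepsilon$, equation (7) says that $f_0/c_0=g_{v,w}$. Hence $\mu=\mu_{v,w}$. Comparing means with (5) yields (3).

(ii) By (3) and (5), the law $g_{v,w}$ has mean $v$, so $\mathsf v(\mu_{v,w})=v$. The law $\mu_{v,w}$ has active mass $\gamma$ and an independent uniform channel. Under $\pi^w$, it satisfies (6) and (7). As computed in (i), these are the stationarity equations.

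(iii) When a regular $\mu$ is held fixed, the stage is itself a Markov chain. Its transition matrix depends neither on $\pi$ nor on the choice of $\mu$, and by minorisation it has a unique invariant law. By (ii), the regular law $\mu_{v_E,w_E}$ is stationary. The invariant law of the stage is therefore the regular one. The channel is again uniform and independent after one step.

(iv) By (4), the law $m=m_{\pi,\mu}$ satisfies
$$m=m\bar P_\mu+\frac{\bar\phi}3\sum_jw_j\chi_j.$$
By (ii), $\mu$ satisfies the same equation. Thus $m-\mu=(m-\mu)\bar P_\mu$, and (1) gives $m=\mu$. ∎

We take the expert pair to be
$$\pi_E=\pi^{w_E},\qquad\mu_E=\mu_{v_E,w_E}.$$
It is rational. The term $\mu_E$ has full support, because $v_E$ is interior to $\Omega$ and $g_{v,w}\ge(1-\Theta)\mathsf U_0$.

Suppose that $(v,w)$ is of type (S). The active states with $b_1=+1$ have mass $\gamma(1-t_0)/2$ under $\mu_{v,w}$, and mass $\gamma(1+t_0)/2$ under $\mu_E$. Consequently,
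$$\|\mu_{v,w}-\mu_E\|\ge\gamma t_0>\delta.\tag{8}$$

### 4.4 Equilibria of the Constructed Game

We can now prove the main theorem. We write $\operatorname{clip}$ for coordinatewise projection onto $[-1,1]$. It satisfies
$$\langle n,\operatorname{clip}n\rangle\ge|n|_1-3/4,\qquad n\in\mathbb R^3.\tag{9}$$

*Proof of Theorem 9.*

**Step 1: Rewards that depend only on the channel and the action.** Fix $\mu$, and suppose that $r((c,j),a,\mu)=a\,n_j$ for some $n\in\mathbb R^3$. If $\bar a(c,j)$ is the mean action of $\pi$, then
$$\mathcal J_r(\pi,\mu)=\sum_{c,j}m_{\pi,\mu}(c,j)\big[n_j\bar a(c,j)+\alpha H(\pi(\cdot\mid c,j))\big].$$
Each channel has mass $1/3$ under every policy. Hence $\pi$ is optimal exactly when it maximises the bracket at every state of positive mass. At such states, $n_j\bar a(c,j)\ge|n_j|-\log2$. If $\mu$ is regular and $\pi$ is optimal, averaging and Proposition 12(iii) give
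$$\langle n,\omega(\nu_{\pi,\mu})\rangle\ge|n|_1-3\log2.\tag{10}$$

If $n$ is a positive multiple of $w_E$, the unique maximiser of the bracket is the action law of $\pi_E$. This law is concentrated on $+1$ when $\alpha=0$ and is uniform when $\alpha=1$. In particular, the expert pair is always an MFE of the reward $a\,e^{-|\mu|^2/2\sigma^2}(w_E)_j$, which lies in $\mathcal H_k$.

**Step 2: The avoidable case.** Take $n^0$ from Lemma 5(iii), and define
$$n(v)=\frac{t_0-t}{2t_0}\,n^0(u)+\frac{t_0+t}{2t_0}\,w_E,\qquad r\big((c,j),a,\mu\big)=a\,G(\mu)\,n_j(\mathsf v(\mu)).$$
The choice $G=1$ gives a polynomial reward. The choice $G(\mu)=e^{(1-|\mu|^2)/2\sigma^2}$ gives a reward in $\mathcal H_k$, by (2). In both cases $G\ge1$. Since $n(v_E)=w_E$, the expert pair is an MFE by Step 1.

Let $(\pi,\mu)$ be any MFE, and let $(v,w)$ be given by Proposition 12(i). If $(v,w)$ is of type (S), then $n(v)=n^0(u)$ and $w=-h(u)$. Inequality (10) becomes
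$$G(\mu)\big(\langle n^0(u),h(u)\rangle+|n^0(u)|_1\big)\le3\log2,$$
which contradicts the choice of $n^0$.

So $(v,w)$ is of type (E), and $n(v)=w_E$. By Step 1, $\pi$ agrees with $\pi_E$ on the support of $\mu$. Hence $w=w_E$, which forces $v=v_E$ and $\mu=\mu_E$. Full support then gives $\pi=\pi_E$.

For the feedback policy, take $\pi[\mu]=\pi^{\operatorname{clip}n(\mathsf v(\mu))}$, so that $\pi[\mu_E]=\pi_E$. By Proposition 12(i), a stationary term is $\mu_{v,w}$ for a solution of (3) with $w=\operatorname{clip}n(v)$. Type (S) is excluded as above, using (9) in place of (10). In type (E), we have $w=w_E$, and thus $\mu=\mu_E$.

**Step 3: The unavoidable case.** Let $r$ be any reward. For $u\in K$, put
$$v(u)=\big(-t_0,\,0,\,(\sqrt{u_i}/2)_i\big),\qquad w(u)=\operatorname{clip}(-h(u)),\qquad\mu(u)=\mu_{v(u),w(u)}.$$
The law $\mu(u)$ is regular and continuous in $u$. Define
$$\Gamma(u)=\big\{\omega(\nu_{\pi,\mu(u)}):\pi\text{ maximises }\mathcal J_r(\cdot,\mu(u))\big\}.$$
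By Proposition 12(iii), $\Gamma(u)\subseteq W$. Since $\Pi$ is compact and both $\mathcal J_r$ and $\nu_{\pi,\mu}$ are continuous, $\Gamma$ has non-empty values and a closed graph. The objective is a concave function on the polytope of occupation measures, and $\omega$ is linear. Hence the values of $\Gamma$ are convex.

As $(K,h)$ is not avoidable, Lemma 5 provides $u\in K$ with $-h(u)\in\Gamma(u)$. In particular, $-h(u)\in W$. Thus $w(u)=-h(u)$, and $(v(u),w(u))$ is of type (S). Some policy $\pi$ that is optimal against $\mu(u)$ has $\omega(\nu_{\pi,\mu(u)})=w(u)$. By Proposition 12(iv), the pair $(\pi,\mu(u))$ is an MFE. Its distance from the expert exceeds $\delta$ by (8).

For a feedback policy, the same argument applies with the continuous single-valued correspondence $\Gamma(u)=\{\omega(\nu_{\pi[\mu(u)],\mu(u)})\}$.

Every step in the construction of the instance is effective, so the final assertion follows from Theorem 4. ∎

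### 4.5 Lower Bounds on Degree and Norm

We finally consider a learner who is promised that the true reward has a unique equilibrium. Let $\alpha=0$. Multiplying a reward by a positive constant does not change its equilibria, so a bound on its norm requires a normalisation. We use the *margin*
$$\operatorname{mar}(r)=\inf\Big\{\max_{\pi'}\mathcal J_r(\pi',\mu)-\mathcal J_r(\pi,\mu):\ \pi\in\Pi,\ \mu\in\Lambda(\pi),\ \|\mu-\mu_E\|\ge\delta\Big\}.$$
This is the smallest gain from deviating at a distant stationary pair. By compactness, a reward of radius zero has positive margin.

**Theorem 13 (No computable bound).** *Let $\Psi:\mathbb N\to\mathbb N$ be computable. There are infinitely many rational two-action instances $\mathcal I$ satisfying Assumption 1, in which the expert pair is the only MFE of some reward in $\mathcal H_k$, and for which the following hold.*

(i) *No polynomial reward of degree $\Psi(|\mathcal I|)$ has radius at most $\delta$.*

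(ii) *No reward that is $\Psi(|\mathcal I|)$-Lipschitz in $\mu$ has margin at least one. In particular, every $r\in\mathcal H_k$ with margin at least one satisfies $\|r\|_{\mathcal H_k}>\sigma\,\Psi(|\mathcal I|)$.*

*Proof.* Put $D=4\Psi(|\mathcal I|)^2+1$. We claim that infinitely many instances from Theorem 9(i) have no polynomial reward of degree $D$ and radius at most $\delta$.

Suppose that only finitely many do. Each of them has a polynomial reward of radius zero. After adding a constant to $D$, every instance from Theorem 9(i) therefore has a reward of degree $D$ and radius at most $\delta$, while no instance from Theorem 9(ii) has one.

The existence of such a reward is a first-order sentence over the reals. It asserts that there are coefficients such that, for all $\pi$ and $\mu\in\Lambda(\pi)$ with $\|\mu-\mu_E\|>\delta$, some occupation measure under $\mu$ earns strictly more than $\pi$. Such sentences are decidable (Tarski, 1951). This contradicts Theorem 9 and proves the claim, and hence (i).

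On an instance given by the claim, suppose that $r$ is $\Psi(|\mathcal I|)$-Lipschitz and has margin at least one. Let $\hat\mu$ be the empirical law of $D$ independent draws from $\mu$, and define $r_D(x,a,\mu)=\mathbb E\,r(x,a,\hat\mu)$. This is a polynomial reward of degree $D$. Since $\mathbb E|\hat\mu-\mu|^2\le1/D$,
$$\sup|r_D-r|\le\Psi(|\mathcal I|)/\sqrt D<1/2.$$
The margin of $r_D$ is therefore positive, so its radius is at most $\delta$. This contradicts the claim. ∎

In particular, an algorithm that writes out a polynomial reward of radius at most $\delta$ on all instances satisfying the promise has no computable bound on its running time. By Theorem 8, degree $2d+1$ always suffices for radius $\rho$.

**Remark 14 (General minorised kernels).** Without any bound on the order $d$, every stationary term still dominates $\xi$, so every reward has radius at most $\kappa$. For $0<\delta<\kappa$, we have $F(\delta)<0$, and hence $\delta<\rho$, once $d$ is large. Under the minorisation assumption of Alkır et al. alone, Theorems 9 and 13 thus apply to every radius below the trivial bound $\kappa$.

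## 5 Illustration: A Malware-Spread Model

A two-state example shows that Theorem 6 is attained, even when the true reward is very simple. Take $\alpha=0$. State $1$ is infected, state $0$ is healthy, and action $1$ is protection. With probability $1-\kappa$, the next state is healthy. Otherwise, an infected agent stays infected, and a healthy agent becomes infected exactly when it plays action $0$ and has an infected partner.

Let the true reward be $r=-x$. Permanent protection earns average reward zero, whereas an equilibrium earns $-\mu(1)$. Every equilibrium therefore has $\mu(1)=0$. One of them is the expert who never protects, and $\operatorname{rad}(r)=0$.

With the feature map $(x,a)$, every feasible policy of $(\mathrm{OPT})$ leaves healthy agents unprotected. Its invariance equation is then $F(\mu(1))=0$, so its radius is exactly $\rho$. For $d=1$ and $\kappa=0.8$, the recovered policy matches the expert's statistics exactly, and also sustains a population in which three quarters of the agents are infected.

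## 6 Conclusion

We determined how far the equilibrium-recovery guarantee of average-reward maximum entropy IRL can be strengthened towards uniqueness. The maximum entropy policy, and a low-degree reward built from it, confine all stationary and equilibrium mean-field terms to radius $\rho$. Whether any smaller radius can be reached is undecidable. When it can be reached, the necessary degree and the necessary norm per unit of margin have no computable bound. For pairwise interactions, uniqueness of the mean-field term is always achievable when $\kappa\le1/2$, and its achievability is undecidable for every rational $\kappa>1/2$.

These are worst-case results. The hard instances have many states and a non-generic set of stationary terms. It would be useful to find structural conditions under which spurious equilibria can be removed efficiently above the threshold. The complexity of minimising the radius within a prescribed finite family of features also remains open.

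## Appendix A. Proof From the Preliminaries

**Proof of Lemma 5.** For (i)⇒(ii), take $\Gamma(u)=\{w(u)\}$.

For (ii)⇒(iii), fix $u\in K$. The compact convex set $h(u)+\Gamma(u)$ does not contain zero. Hence some vector $n_u$ satisfies $\langle n_u,h(u)+w\rangle>0$ for all $w\in\Gamma(u)$. Since the graph of $\Gamma$ is compact, we also have $\langle n_u,h(u')+w\rangle>0$ for all $u'$ in a neighbourhood of $u$ and all $w\in\Gamma(u')$.

Choose a finite cover of $K$ by these neighbourhoods, and combine the vectors $n_u$ with a subordinate partition of unity. This gives a continuous map $n$ with $\langle n(u),h(u)+w\rangle>0$ for all $u\in K$ and $w\in\Gamma(u)$. As $\Gamma(u)$ is a non-empty subset of $W$, it follows that $\langle n,h\rangle+|n|_1>0$ on $K$. By compactness, we can rescale $n$ so that this quantity is at least $4$. A sufficiently close polynomial approximation of $n$ satisfies (iii).

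For (iii)⇒(i), take $w=\operatorname{clip}n^0$. Since $s\operatorname{clip}(s)\ge|s|-1/4$ for real $s$, we obtain $\langle n^0,h+w\rangle>3-3/4$ on $K$. Thus $h+w$ has no zero. ∎

## Appendix B. Proofs From the RKHS Reward Section

**Proof of Lemma 10.** All terms of $q$ are non-negative. Thus $q(v)=0$ exactly when $t=-t_0$, $y=0$ and $u\in K$. At these points $B(v)=\iota h(u)$, so (3) is equivalent to $w=-h(u)$. This is type (S).

If $q(v)>0$, the $t$- and $s$-components of (3) are equivalent to $t=t_0$ and $s=0$. Then $u=0$, and the $y$-component reads $-Cq(v)y-w_E+w=0$. This is type (E).

On the boundary of $\Omega$ we have $q\ge(1-t_0)^2$. Indeed, $|t|=1$ gives this bound from the first term of $q$, $|y_j|=1$ gives $q\ge1$, and $|s_i|=1$ gives $q\ge9$. Moreover, $|v_i|=1$ implies $v_i(v_E-v)_i\le-(1-t_0)$. Let $C_0$ be the sum of the absolute values of the coefficients of the bracket in the definition of $B$, viewed as a polynomial map of $v$. Then
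$$v_iB_i(v)\le-C(1-t_0)^3+C_0\qquad\text{whenever }v\in\Omega,\ |v_i|=1,$$
and it suffices to take $C=(4+C_0)/(1-t_0)^3$. ∎

**Proof of Lemma 11.** From the coefficients of $B$, compute a rational $\eta\in(0,1/4]$ such that $\eta|\partial_iB_i|\le1$ on $\Omega$ for all $i$. Put $S(v)=v+\eta B(v)$. Each $S_i$ is non-decreasing in $v_i$ on $\Omega$. By Lemma 10, it is at most $1-4\eta$ when $v_i=1$, and at least $-1+4\eta$ when $v_i=-1$. Hence $|S(v)|_\infty\le1-4\eta$ on $\Omega$.

Let $D$ be the degree of $S$, and let $C_1$ be the sum of the absolute values of its coefficients. Choose an integer $R>\max\{D,\,C_1D^2/\eta\}$ and put $L=NR$. Let the list $i_1,\dots,i_L$ contain each coordinate $R$ times. A record $z\in\{\pm1\}^L$ then consists of $N$ blocks of $R$ signs. Let $\bar z\in\Omega$ be the vector of block averages.

In each monomial of $S$, replace every factor $v_i$ by a sign drawn at random from block $i$, without replacement. Define $T(z)$ as the expected value of the resulting expression. Under $\mathsf Z_v^L$, distinct positions are independent and have the required means. Therefore $\sum_z\mathsf Z_v^L(z)T(z)=S(v)$.

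Drawing with replacement would instead give $S(\bar z)$. For one monomial, a position is repeated with probability at most $\binom D2/R$, and conditionally on no repetition the two sampling schemes agree. The two expectations of that monomial thus differ by at most $D^2/R$. It follows that
$$|T(z)-S(\bar z)|_\infty\le C_1D^2/R<\eta,$$
and so $|T(z)|_\infty<1-3\eta$. ∎
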